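\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cd}{\stackrel{\mathcal{D}}{\longrightarrow}}
\newcommand{\cp}{\stackrel{\PP}{\longrightarrow}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\im}{Im}

\title{On testing fit to the beta distribution when every observation\\ has its own unknown support}
\author{Claude}
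\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We test fit to the family of beta distributions when each of $n$ observations lives on its own unknown interval. The end points are only known to lie within $\delta_n$ of $0$ and $1$, where the given sequence $\delta_n$ may tend to zero arbitrarily slowly. We construct moment identities that hold exactly for all such end points, and we determine their closed span. They lead to a consistent $L^2$-type bootstrap test of asymptotically exact level. If both shape parameters are at most $2$, the $2n$ unknown end points cost nothing: under the hypothesis and under contiguous alternatives, the test statistic and the shape estimator are asymptotically equivalent to those for known supports. For larger shapes, finitely many explicit directions of local alternatives are lost. If $\delta_n$ decays more slowly than every power of $n$, no procedure avoids this loss in the worst case over the end points, and an arbitrarily small exponential tilt of the beta density causes all directions to be lost. All results but the last are proved for Dirichlet distributions on unknown simplices.
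\end{abstract}

\section{Introduction}\label{sec:intro}
The beta distribution is a standard model for a quantity that is confined to an interval, such as a humidity reading, the duration of a task or the output of a plant. Often the interval is unknown, and often it changes with time or with covariates. We write $\mathcal{B}(\alpha,\beta)$, $\alpha,\beta>0$, for the law with density $x^{\alpha-1}(1-x)^{\beta-1}/B(\alpha,\beta)$ on $[0,1]$, and $\mathscr{B}$ for the family of these laws. Let $X,X_1,X_2,\ldots$ be independent and identically distributed (i.i.d.) with values in $[0,1]$, and suppose that we only observe
\begin{equation}\label{eq:model}
Y_i=a_i+(b_i-a_i)X_i,\qquad |a_i|\le\delta_n,\quad |b_i-1|\le\delta_n,\qquad i=1,\ldots,n.
\end{equation}
The bound $\delta_n\in(0,1/2)$ is known. Apart from it, the constants $a_i,b_i$ are arbitrary and may depend on $n$. Data take this form once they have been rescaled with rough preliminary estimates of their supports. The hypothesis to be tested is
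\begin{equation}\label{eq:H0}
H_0:\ \PP^X\in\mathscr{B}.
\end{equation}

For known supports, Ebner and Liebenberg \cite{EL} base a test on the conditional moment characterisation
\begin{equation}\label{eq:EL}
\E\big[((\alpha+\beta)X-\alpha)\mathbf{1}\{X\ge t\}\big]=\frac{t^\alpha(1-t)^\beta}{B(\alpha,\beta)},\qquad 0\le t\le1,
\end{equation}
which goes back to \cite{Ahmed}. Their statistic $T_n^{\rm EL}$ is $n$ times the squared $L^2[0,1]$-distance between the empirical versions of the two sides, with maximum likelihood estimators inserted. They leave the case of an unknown support open, and they name linear expansions of estimators of the end points as the difficulty.

For varying supports, the closest work is that of Drees, Neumeyer and Selk \cite{DNS}. They consider one boundary curve of H\"older order $\kappa$ and a general error law with mass of order $t^\alpha$ within $t$ of its end point. They show that the residual empirical process is asymptotically equivalent to that of the errors if $\kappa>1$ and $1/\kappa<\alpha<2-1/\kappa$. Away from the end point a bias correction extends this range, still with $\kappa>1$. In smooth models, the effect of a poorly estimated nuisance parameter can be reduced by moments that are orthogonal to some fixed order $q$, see \cite{WL,MSZ,JMS,BJW,BJNW}. These require an error $o(n^{-1/(2q+2)})$, and the likelihood based constructions need square integrable scores for the nuisance parameter. In (\ref{eq:model}) the first score for $a_i$ already fails to be of this kind if $\alpha\le2$, and we wish to admit, say, $\delta_n=1/\log\log n$. We therefore look for moment identities that do not involve the end points at all. For panel data, where each nuisance parameter is shared by several observations, this idea is known as functional differencing \cite{Bonhomme}. In (\ref{eq:model}) there are two nuisance parameters for every single observation.

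Our starting point is the classical formula
\begin{equation}\label{eq:MK}
\E(z-Y)^{-\alpha-\beta}=(z-a)^{-\beta}(z-b)^{-\alpha},\qquad \im z>0,
\end{equation}
for a beta variable $Y$ on $[a,b]$, a case of the Markov--Krein identity, see \cite{Carlson,CR}. As $z$ approaches a point of $(a,b)$, the argument of the right-hand side tends to $-\pi\alpha$, whatever $a$ and $b$ are. A related fact in analysis is that two-sided fractional derivatives annihilate beta-type functions, see \cite{EHR}. We show that the constant phase in (\ref{eq:MK}) retains all the information that can be used uniformly in the end points when $\delta_n$ decays slowly.

The proofs are no longer for the Dirichlet distribution, so we work in that generality. Fix $d\ge2$ and let $\Delta=\{x\in[0,\infty)^d:\sum_jx_j=1\}$. For $\theta\in\Theta=(0,\infty)^d$ put $s=\sum_j\theta_j$, and let $\E_\theta$ denote expectation under the Dirichlet density
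\begin{equation*}
f_\theta(x)=\Gamma(s)\,p_\theta(x),\qquad p_\theta(x)=\prod_{j=1}^d\frac{x_j^{\theta_j-1}}{\Gamma(\theta_j)},
\end{equation*}
with respect to $\mathrm{d}x=\mathrm{d}x_1\cdots\mathrm{d}x_{d-1}$ on $\Delta$. Let $\V$ be the affine space of real $d\times d$ matrices with column sums one. Let $\V_\delta$ consist of those $V\in\V$ for which $|Ve_k-e_k|_1\le2\delta$ for all coordinate vectors $e_k$. The model is
\begin{equation}\label{eq:modeld}
Y_i=V_iX_i,\qquad V_i\in\V_{\delta_n},\qquad i=1,\ldots,n,
\end{equation}
with i.i.d. $X_i$ in $\Delta$, and $H_0$ states that $X$ has the density $f_\theta$ for some $\theta\in\Theta$. For $d=2$ we identify $x\in[0,1]$ with $(x,1-x)^\top$ and recover (\ref{eq:model}) and (\ref{eq:H0}), with $\theta=(\alpha,\beta)^\top$.

Write $\widehat g(u)=\int g(\zeta)e^{\ii\zeta^\top u}\dd\zeta$, and let
\begin{equation*}
\mathcal{O}=\{\zeta\in\R^d:\zeta_j\ne0\mbox{ for all }j\},\qquad \Omega_\delta=\{\zeta\in\R^d:\delta\le|\zeta_j|\le1/2\mbox{ for all }j\}.
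\end{equation*}
For real $g\in C_c^\infty(\mathcal{O})$ and $y\in\R^d\setminus\{0\}$ we define
\begin{equation}\label{eq:S}
S_\theta g(y)=\frac1{\Gamma(s)}\,\im\int_0^\infty r^{s-1}\,\widehat{\omega_\theta g}(ry)\dd r,\qquad \omega_\theta(\zeta)=\exp\Big(-\frac{\ii\pi}{2}\sum_{j=1}^d\theta_j\sgn\zeta_j\Big).
\end{equation}
Finally, with $x^m=\prod_jx_j^{m_j}$, put
\begin{equation*}
\Lambda(\theta)=\Big\{m\in\mathbb{Z}^d:\ \sum_jm_j=0,\ m_j>-\theta_j/2\mbox{ for all }j\Big\},\qquad \M_\theta=\mathrm{span}\{x^m:m\in\Lambda(\theta)\}.
\end{equation*}
The set $\Lambda(\theta)$ is finite, and $\M_\theta$ reduces to the constants if and only if $\max_j\theta_j\le2$. For the beta distribution, $\M_\theta$ is spanned by $1$, the powers $x^{-j}$ with $1\le j<\alpha/2$ and the powers $(1-x)^{-k}$ with $1\le k<\beta/2$.

\begin{theorem}\label{thm:char}
Let $\theta\in\Theta$.
\begin{enumerate}
\item[(a)] If $0<\delta<1/2$ and $g$ is real, smooth and supported in $\Omega_\delta$, then $\E_\theta S_\theta g(VX)=0$ for every $V\in\V_\delta$.
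\item[(b)] The closure in $L^2(f_\theta)$ of the set of all these functions $S_\theta g$, with $\delta$ ranging over $(0,1/2)$, is the orthogonal complement of $\M_\theta$.
\end{enumerate}
\end{theorem}

Applying (b) to $f/f_\theta$ gives a characterisation.

\begin{corollary}
Let $\max_j\theta_j\le2$, and let $X$ have a density $f$ on $\Delta$ with $\int f^2/f_\theta\dd x<\infty$. Then $f=f_\theta$ if and only if $\E S_\theta g(X)=0$ for all $g$ as in Theorem \ref{thm:char}.
\end{corollary}

The statistical consequences, stated for the beta case, are as follows.
\begin{enumerate}
\item For any $\delta_n\to0$ there is a consistent test whose level is asymptotically exact, uniformly in the end points and on compact sets of shapes. If $\alpha,\beta\le2$, then under $H_0$ and under contiguous alternatives its statistic differs by $o_\PP(1)$ from $T_n^{\rm EL}$ computed from the unobserved $X_i$.
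\item For general shapes, $\lceil\alpha/2\rceil+\lceil\beta/2\rceil-2$ directions of local alternatives are lost. If $\sqrt n\,\delta_n^{\,r}\to\infty$ for $r=\lceil\max(\alpha,\beta)/2\rceil-1$, this loss is unavoidable in the worst case over the end points. We obtain the exact local power envelope and the efficiency bound for the shapes, and we attain both.
\item The shapes can be estimated at the rate $\sqrt n$ even if $\delta_n$ is a small constant, where the admissible size depends on the shapes.
\item Among the densities that are smooth positive multiples of a beta density with $\alpha,\beta\le2$, only the beta density itself loses no direction when $n^{1/4}\delta_n\to\infty$. For a factor proportional to $e^{cx}$, $c\neq0$, every direction is lost if $\delta_n$ decays more slowly than all powers of $n$.
\end{enumerate}

Section \ref{sec:char} contains the proof of Theorem \ref{thm:char}. In Section \ref{sec:null} we construct the estimator and the test statistic, derive their limits under $H_0$ and justify a parametric bootstrap. Section \ref{sec:cons} deals with fixed and local alternatives, and Section \ref{sec:opt} with the bounds. In Section \ref{sec:reg} the test is applied to a regression model with two unknown boundary functions. Section \ref{sec:out} collects limitations and open problems.

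\section{Proof of the characterisation}\label{sec:char}
The substitution $u=rx$ with $r>0$ and $x\in\Delta$ gives
\begin{equation}\label{eq:polar}
\frac1{\Gamma(s)}\int_0^\infty r^{s-1}\,\E_\theta[h(X)F(rX)]\dd r=\int_{(0,\infty)^d}F(u)\,h(u/|u|_1)\,p_\theta(u)\dd u
\end{equation}
for $h\in L^1(f_\theta)$ and every $F$ that is rapidly decreasing on the orthant $[0,\infty)^d$.

\begin{proof}[Proof of Theorem \ref{thm:char}(a)]
By continuity in $V$ we may assume that $V\in\V_{\delta'}$ for some $\delta'<\delta$. For $\zeta\in\Omega_\delta$ we then have $|(V^\top\zeta)_j-\zeta_j|\le\delta'$. Hence $(V^\top\zeta)_j$ is bounded away from zero and has the sign of $\zeta_j$. Since $|Vu|_1\ge|u|_1$ on the orthant, (\ref{eq:polar}) applies to $F(u)=\widehat{\omega_\theta g}(Vu)$ and $h=1$. Inserting the factor $e^{-\varepsilon|u|_1}$ and using Fubini's theorem, we obtain
\begin{equation*}
\E_\theta S_\theta g(VX)=\lim_{\varepsilon\downarrow0}\im\int\omega_\theta(\zeta)g(\zeta)\prod_{j}\big(\varepsilon-\ii(V^\top\zeta)_j\big)^{-\theta_j}\dd\zeta=\im\int g(\zeta)\prod_j|(V^\top\zeta)_j|^{-\theta_j}\dd\zeta=0.\qedhere
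\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:char}(b)]
Let $m\in\Lambda(\theta)$. Then $x^m\in L^2(f_\theta)$, and $x^mf_\theta$ is a multiple of $f_{\theta+m}$. The parameter $\theta+m$ has the same sum $s$, and the ratio $\omega_{\theta+m}(\zeta)/\omega_\theta(\zeta)=\exp(-\ii\pi\sum_{j:\zeta_j>0}m_j)$ is a sign that is constant on each orthant. So $S_\theta g=S_{\theta+m}g'$ for a real smooth $g'$ with the same support as $g$. By (a), $x^m$ is orthogonal to $S_\theta g$.

Conversely, let $h\in L^2(f_\theta)$ be orthogonal to all the functions in question. We have to show that $h\in\M_\theta$. Replacing $g$ by $g(c\,\cdot)$, $c>0$, multiplies $S_\theta g$ by $c^{s-d}$. Thus, with $q(u)=h(u/|u|_1)p_\theta(u)$ on $(0,\infty)^d$ and $q=0$ elsewhere, (\ref{eq:polar}) yields
\begin{equation}\label{eq:real}
\im\int\widehat{\omega_\theta g}(u)\,q(u)\dd u=0\qquad\mbox{for all real }g\in C_c^\infty(\mathcal{O}).
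\end{equation}

\emph{Step 1: removal of the condition on the support.} Let $N>s$ be a multiple of $4$, so that $\int|q(u)|(1+|u|)^{-N}\dd u<\infty$. Put
\begin{equation*}
P(\zeta)=\prod_j(-\ii\zeta_j)^{\theta_j+N}=\omega_\theta(\zeta)\prod_j|\zeta_j|^{\theta_j+N}.
\end{equation*}
This function is of class $C^N$. Its derivatives up to order $N$ grow at most polynomially and vanish outside $\mathcal{O}$. Let $g$ be a real Schwartz function. Cutting off $|P|g$ near infinity and near the coordinate hyperplanes gives real $g_l\in C_c^\infty(\mathcal{O})$ such that $\omega_\theta g_l\to Pg$ in $L^1$, together with all derivatives up to order $N$. The Fourier transforms then converge in the norm $\sup_u(1+|u|)^N|\cdot|$, and (\ref{eq:real}) implies
\begin{equation}\label{eq:real2}
\im\int\widehat{Pg}(u)\,q(u)\dd u=0\qquad\mbox{for all real Schwartz functions }g.
\end{equation}

\emph{Step 2: a distribution supported at the origin.} Choose integers $k_j>\theta_j+N$ and put $\tau_j=k_j-\theta_j-N$. For a Schwartz function $F$ consider the fractional derivative
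\begin{equation*}
DF(u)=\int_{(0,\infty)^d}p_\tau(t)\,\big[(-\partial_1)^{k_1}\cdots(-\partial_d)^{k_d}F\big](u+t)\dd t.
\end{equation*}
Inserting $e^{-\varepsilon|t|_1}$ as in (a) shows that $D\widehat g=\widehat{Pg}$. Therefore $v(F)=\int q\,DF\dd u$ defines a tempered distribution. It is real, because $D$ maps real functions to real functions. Its support lies in $[0,\infty)^d$, because $DF$ vanishes on that orthant whenever $F$ does. Every real odd Schwartz function is of the form $\im\widehat g$ with $g$ real, so (\ref{eq:real2}) says that $v$ is even. The support of $v$ is therefore also contained in $(-\infty,0]^d$, and hence in $\{0\}$. Consequently $v(F)=\sum_\kappa c_\kappa(-\partial)^\kappa F(0)$, with a finite sum over multi-indices $\kappa$.

\emph{Step 3: inversion.} For $z\in(0,\infty)^d$ take a Schwartz function $F$ that equals $e^{-z^\top u}$ on $(-1,\infty)^d$. On the orthant, $DF=F\prod_jz_j^{\theta_j+N}$. It follows that
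\begin{equation*}
\int e^{-z^\top u}q(u)\dd u=\sum_\kappa c_\kappa\prod_jz_j^{\kappa_j-\theta_j-N}.
\end{equation*}
Multiply by $\prod_jz_j^{-l}$, where the integer $l$ exceeds all $\kappa_j$ that occur. By uniqueness of Laplace transforms, the primitive of $q$ of order $l$ in each variable is a linear combination of the functions $\prod_ju_j^{\theta_j+N+l-\kappa_j-1}$. Differentiating on the open orthant, we see that $q/p_\theta$ agrees almost everywhere with a Laurent polynomial. It is homogeneous of degree zero. Thus $h=\sum_mc'_mx^m$, a finite sum over vectors $m\in\mathbb{Z}^d$ with $\sum_jm_j=0$.

Suppose that $h\ne0$, fix $j$, and let $m_j^*$ be the smallest exponent of $x_j$ in this sum. The coefficient of $x_j^{m_j^*}$ is a non-zero homogeneous Laurent polynomial in the other variables. So it is non-zero at some point of $\Delta$ at which $x_j=0$ and all other coordinates are positive. Near this point $|h(x)|\ge c\,x_j^{m_j^*}$ with $c>0$, and $h\in L^2(f_\theta)$ forces $2m_j^*+\theta_j>0$. Hence $h\in\M_\theta$.
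\end{proof}

\section{Asymptotics under the null hypothesis}\label{sec:null}
To cover the bootstrap and to obtain uniform statements, we use a triangular array. Throughout this section $X_1,\ldots,X_n$ are i.i.d. with density $f_{\theta_n}$, where $\theta_n\to\theta_0\in\Theta$, and $V_1,\ldots,V_n\in\V_{\delta_n}$ are arbitrary. Here $\theta_0$ and $\theta_n$ are parameter vectors, whereas the subscripts $j$ and $k$ refer to coordinates. Constants $C$ may depend on $\theta_0$, but not on $n$, $\delta_n$ or the $V_i$.

We write $\ell_\theta=\nabla_\theta\log f_\theta$ for the score vector and $\widetilde\ell_\theta$ for its projection on $\M_\theta^\perp$ in $L^2(f_\theta)$. A non-trivial linear combination of $\log x_1,\ldots,\log x_d$ is not a rational function on $\Delta$. Therefore the matrix
\begin{equation*}
\widetilde I(\theta)=\E_\theta\big[\widetilde\ell_\theta(X)\widetilde\ell_\theta(X)^\top\big]
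\end{equation*}
is positive definite. Let $\T_\theta$ be the span of $\M_\theta$ and the components of $\ell_\theta$, and let $\Pi_\theta$ be the orthogonal projection on $\T_\theta$.

We first collect the identities of Theorem \ref{thm:char} in a single vector. Let $\GG_\delta$ be the separable Hilbert space of real smooth functions $g$ with support in $\Omega_\delta$ and
\begin{equation*}
\|g\|^2=\sum_\kappa(|\kappa|!)^{-6}\int|\partial^\kappa g|^2\dd\zeta<\infty.
\end{equation*}
These spaces increase as $\delta$ decreases. The derivative of order $l$ of the bump function $\exp(-1/(1-t^2))\mathbf{1}\{|t|<1\}$ is bounded by $C^{l+1}l!^2$. Mollifying with products of such functions shows that Theorem \ref{thm:char}(b) remains true if $g$ is restricted to $\bigcup_\delta\GG_\delta$.

The part $g_\sigma$ of $g\in\GG_\delta$ in an orthant $\sigma$ satisfies $|\partial^\kappa\widehat{g_\sigma}(u)|\le C_{\kappa,l}\|g\|(1+|u|)^{-l}$ for all $\kappa$ and $l$, with constants free of $\delta$. Hence every derivative of $(\theta,y)\mapsto S_\theta g(y)$ is bounded by a constant multiple of $\|g\|$, for $\theta$ in a compact set and $y$ in the convex set $\{y:\sum_jy_j=1,\ |y|_1\le2\}$, which contains the data. We define $k_\theta(y)\in\GG_{\delta_n}$ by
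\begin{equation*}
\langle k_\theta(y),g\rangle=S_\theta g(y),\qquad g\in\GG_{\delta_n}.
\end{equation*}
On the sets just mentioned, $k_\theta(y)$ and its derivatives up to order two are then bounded, uniformly in $n$. By Theorem \ref{thm:char}(a),
\begin{equation}\label{eq:exact}
\E_\theta k_\theta(VX)=0\qquad\mbox{for all }\theta\in\Theta,\ V\in\V_{\delta_n}.
\end{equation}
With $\LL=L^2(\Delta,\mathrm{d}x)$, we also define operators $A_\theta:\GG_{\delta_n}\to\LL$ and $L_\theta:\R^d\to\LL$ by
\begin{equation*}
A_\theta g=\sqrt{f_\theta}\,S_\theta g,\qquad L_\theta v=\sqrt{f_\theta}\,v^\top\ell_\theta.
\end{equation*}
Both are locally bounded and locally Lipschitz in $\theta$, uniformly in $n$. Differentiating (\ref{eq:exact}) with respect to $\theta$ at $V=\Id$ gives $\E_\theta\,\partial_\theta k_\theta(X)=-A_\theta^*L_\theta$.

Let $\bar Y$ be the sample mean, and let $\bar\sigma^2$ be the sample variance of the first coordinates. The moment estimator that ignores the $V_i$ is $\bar\theta_n=(\bar Y_1(1-\bar Y_1)/\bar\sigma^2-1)\bar Y$. Put
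\begin{equation*}
\varepsilon_n=\delta_n+n^{-1/2},\qquad K_n(\theta)=\frac1n\sum_{i=1}^nk_\theta(Y_i).
\end{equation*}
In the spirit of minimum Stein discrepancy estimation \cite{Barp}, let $\widetilde\theta_n$ be a measurable minimiser of $\|K_n(\theta)\|$ over the closed ball of radius $\varepsilon_n^{1/2}$ about $\bar\theta_n$. If this ball is not contained in $\Theta$, or if one of the quantities below is undefined, we assign arbitrary values. Under the assumptions of the theorems of this section, this happens with probability tending to zero.

\begin{theorem}\label{thm:rootn}
For each $\theta_0\in\Theta$ there is $\delta_0>0$ such that $\sqrt n(\widetilde\theta_n-\theta_n)=O_\PP(1)$ whenever $\delta_n\le\delta_0$ for all large $n$. It is not required that $\delta_n\to0$.
\end{theorem}
\begin{proof}
By Theorem \ref{thm:char}(b) the components of $\widetilde\ell_{\theta_0}$ can be approximated by functions $S_{\theta_0}g$. So there are $\delta'>0$ and $g_1,\ldots,g_d\in\GG_{\delta'}$ such that the matrix with rows $\E_{\theta_0}[S_{\theta_0}g_j(X)\ell_{\theta_0}(X)^\top]$ is invertible. By continuity there is $c>0$ with $\|A_{\theta_n}^*L_{\theta_n}v\|\ge2c|v|$ for all $v\in\R^d$, provided that $\delta_n\le\delta'$ and $n$ is large. Since $|Y_i-X_i|_1\le2\delta_n$, the bounds on the derivatives of $k$ give
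\begin{equation}\label{eq:deriv}
\big\|\partial_\theta K_n(\theta)+A_{\theta_n}^*L_{\theta_n}\big\|\le C(\delta_n+|\theta-\theta_n|)+O_\PP(n^{-1/2}),
\end{equation}
uniformly for $\theta$ near $\theta_0$. For small $\delta_0$ we also have $|\bar\theta_n-\theta_n|\le C\delta_n+O_\PP(n^{-1/2})$. If $\delta_0$ is small enough, then with probability tending to one the ball contains $\theta_n$, and the left-hand side of (\ref{eq:deriv}) is at most $c$ on the ball. In that case
\begin{equation*}
c\,|\widetilde\theta_n-\theta_n|\le\|K_n(\widetilde\theta_n)-K_n(\theta_n)\|\le2\|K_n(\theta_n)\|.
\end{equation*}
By (\ref{eq:exact}) the summands of $K_n(\theta_n)$ are centred, so $\E\|K_n(\theta_n)\|^2\le C/n$.
\end{proof}

For the remainder of the paper we assume that $\delta_n\to0$. An $L^2$-type statistic is specified by a separable Hilbert space $\HH$ and functions $\eta_\theta:\Delta\to\HH$. We require that $\theta\mapsto\eta_\theta\sqrt{f_\theta}$ is locally Lipschitz as a map into $L^2(\Delta,\mathrm{d}x;\HH)$. The statistic $T_n^{\rm EL}$ corresponds to
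\begin{equation}\label{eq:etaEL}
\HH=L^2[0,1],\qquad \eta_\theta(x)(t)=((\alpha+\beta)x-\alpha)\mathbf{1}\{x\ge t\}.
\end{equation}
For general $d$ one may take $\eta_\theta(x)=\mathbf{1}\{x\le\cdot\,\}$ in $L^2([0,1]^d)$. Let $F_\theta:\LL\to\HH$ be the Hilbert--Schmidt operator $F_\theta\psi=\int\eta_\theta\sqrt{f_\theta}\,\psi\dd x$.

We approximate $\eta_\theta$ and $\ell_\theta$ by functions $S_\theta g$ through Tikhonov regularisation, as is done for a continuum of moment conditions in \cite{CF}. With $\lambda_n=\varepsilon_n^{1/3}$, put
\begin{equation*}
R_\theta=A_\theta(A_\theta^*A_\theta+\lambda_n)^{-1},\qquad Q_\theta=R_\theta A_\theta^*,\qquad \xi_n=\sqrt n\,R_{\widetilde\theta_n}K_n(\widetilde\theta_n)\in\LL.
\end{equation*}
The final estimator and the test statistic are
\begin{equation}\label{eq:stat}
\widehat\theta_n=\widetilde\theta_n+\frac1{\sqrt n}(L^*QL)^{-1}L^*\xi_n,\qquad Z_n=F\big(\xi_n-\sqrt n\,QL(\widehat\theta_n-\widetilde\theta_n)\big),\qquad T_n=\|Z_n\|_\HH^2,
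\end{equation}
where $L$, $Q$ and $F$ are evaluated at $\widetilde\theta_n$. We write $\widetilde\eta_\theta=\eta_\theta-\Pi_\theta\eta_\theta$, the projection being applied to each coordinate in $\HH$.

\begin{theorem}\label{thm:main}
Let $\delta_n\to0$. Under the triangular array, and for any choice of the $V_i\in\V_{\delta_n}$,
\begin{equation*}
\sqrt n(\widehat\theta_n-\theta_n)\cd\mathrm{N}\big(0,\widetilde I(\theta_0)^{-1}\big),\qquad Z_n\cd Z,\qquad T_n\cd\|Z\|_\HH^2.
\end{equation*}
Here $Z$ is a centred Gaussian element of $\HH$ with the covariance operator that $\widetilde\eta_{\theta_0}(X)$ has under $f_{\theta_0}$. If $\theta_n=\theta_0$ for all $n$, then
\begin{equation}\label{eq:expansion}
\sqrt n(\widehat\theta_n-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^n\widetilde I(\theta_0)^{-1}\widetilde\ell_{\theta_0}(X_i)+o_\PP(1),\qquad Z_n=\frac1{\sqrt n}\sum_{i=1}^n\widetilde\eta_{\theta_0}(X_i)+o_\PP(1).
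\end{equation}
\end{theorem}
\begin{proof}
We abbreviate the operators at $\theta_n$ by $A_n,R_n,Q_n,L_n,F_n$, and we put $L_0=L_{\theta_0}$ and $F_0=F_{\theta_0}$. Let $Q_0$ be the orthogonal projection in $\LL$ on the complement of $\sqrt{f_{\theta_0}}\,\M_{\theta_0}$. Then $L_0^*Q_0L_0=\widetilde I(\theta_0)=:\widetilde I$.

\emph{Step 1: $Q_n\to Q_0$ strongly.} The operator $Q_n$ is self-adjoint with $0\le Q_n\le1$, and $1-Q_n=\lambda_n(A_nA_n^*+\lambda_n)^{-1}$. For $\psi\in\LL$ this gives
\begin{equation*}
\|\psi-Q_n\psi\|^2\le\langle\psi,\psi-Q_n\psi\rangle=\min_{g\in\GG_{\delta_n}}\big(\|\psi-A_ng\|^2+\lambda_n\|g\|^2\big).
\end{equation*}
Each fixed $g\in\bigcup_\delta\GG_\delta$ is admissible for large $n$, and $A_ng\to\sqrt{f_{\theta_0}}S_{\theta_0}g$. By Theorem \ref{thm:char}(b), the minimum tends to zero if $\psi$ is in the range of $Q_0$. Now let $\psi=x^m\sqrt{f_{\theta_0}}$ with $m\in\Lambda(\theta_0)$. The inequalities defining $\Lambda$ are strict, so $m\in\Lambda(\theta_n)$ for large $n$. Then $\psi_n=x^m\sqrt{f_{\theta_n}}$ satisfies $A_n^*\psi_n=0$ and $\psi_n\to\psi$ in $\LL$. Hence $Q_n\psi\to0$.

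\emph{Step 2: expansion of $\xi_n$.} Put $t_n=\sqrt n(\widetilde\theta_n-\theta_n)$ and $W_n=n^{-1/2}\sum_ik_{\theta_n}(X_i)$. Both are $O_\PP(1)$ in norm. The differences $k_{\theta_n}(Y_i)-k_{\theta_n}(X_i)$ are independent and bounded by $C\delta_n$, and by (\ref{eq:exact}) they are exactly centred. Thus $\sqrt nK_n(\theta_n)=W_n+O_\PP(\delta_n)$. Together with (\ref{eq:deriv}) this yields
\begin{equation*}
\sqrt nK_n(\widetilde\theta_n)=W_n-A_n^*L_nt_n+O_\PP(\varepsilon_n).
\end{equation*}
We have $\|R_\theta\|\le\lambda_n^{-1/2}$. By the resolvent identity, $R_\theta$ and $Q_\theta$ are Lipschitz near $\theta_0$ with constant $C\lambda_n^{-2}$. Since $n^{-1/2}\le\varepsilon_n$ and $\varepsilon_n\lambda_n^{-2}\to0$, we obtain, in norm,
\begin{equation}\label{eq:xi}
\xi_n=R_nW_n-Q_nL_nt_n+o_\PP(1),\qquad Q_{\widetilde\theta_n}=Q_n+o_\PP(1).
\end{equation}
Moreover $\|\xi_n\|=O_\PP(\lambda_n^{-1/2})=o_\PP(\sqrt n)$, and $L_n^*Q_nL_n\to\widetilde I$ by Step 1. So in (\ref{eq:stat}) the matrix $L^*QL$ tends to $\widetilde I$ in probability, and the vectors $L^*\xi_n$ and $F\xi_n$ differ by $o_\PP(1)$ from $L_n^*\xi_n$ and $F_n\xi_n$.

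\emph{Step 3: linearisation.} A Hilbert--Schmidt operator $G:\LL\to\HH$ is given by a kernel $\mathsf{g}\in L^2(\Delta,\mathrm{d}x;\HH)$. Put
\begin{equation*}
\nu_n(G)=\frac1{\sqrt n}\sum_{i=1}^n\bigg(\frac{\mathsf{g}(X_i)}{\sqrt{f_{\theta_n}(X_i)}}-G\sqrt{f_{\theta_n}}\bigg).
\end{equation*}
This is linear in $G$, and $\E\|\nu_n(G)\|^2\le\|G\|_{\rm HS}^2$. We use the same notation with $\R^d$ in place of $\HH$. For $\psi\in\LL$ we have $\langle\psi,R_nk_{\theta_n}(x)\rangle=S_{\theta_n}(R_n^*\psi)(x)=(Q_n\psi)(x)/\sqrt{f_{\theta_n}(x)}$. As $Q_n\sqrt{f_{\theta_n}}=0$, it follows that $GR_nW_n=\nu_n(GQ_n)$. By Step 1, $F_nQ_n\to F_0Q_0$ and $L_n^*Q_n\to L_0^*Q_0$ in Hilbert--Schmidt norm. Hence (\ref{eq:xi}) gives
\begin{equation*}
L_n^*\xi_n=\nu_n(L_0^*Q_0)-\widetilde It_n+o_\PP(1),\qquad F_n\xi_n=\nu_n(F_0Q_0)-F_0Q_0L_0t_n+o_\PP(1).
\end{equation*}
When this is inserted in (\ref{eq:stat}), the terms with $t_n$ cancel, and
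\begin{equation*}
\sqrt n(\widehat\theta_n-\theta_n)=\nu_n\big(\widetilde I^{-1}L_0^*Q_0\big)+o_\PP(1),\qquad Z_n=\nu_n\big(F_0(Q_0-Q_0L_0\widetilde I^{-1}L_0^*Q_0)\big)+o_\PP(1).
\end{equation*}
The operator $Q_0-Q_0L_0\widetilde I^{-1}L_0^*Q_0$ is the projection on the complement of $\sqrt{f_{\theta_0}}\,\T_{\theta_0}$. The two kernels are therefore $\widetilde I^{-1}\widetilde\ell_{\theta_0}\sqrt{f_{\theta_0}}$ and $\widetilde\eta_{\theta_0}\sqrt{f_{\theta_0}}$, which proves (\ref{eq:expansion}).

For the limit laws, approximate such a kernel in $L^2$ by $\varphi\sqrt{f_{\theta_0}}$, where $\varphi$ is bounded and has finite-dimensional range. Then $\varphi\sqrt{f_{\theta_n}}\to\varphi\sqrt{f_{\theta_0}}$ in $L^2$, and the Lindeberg--Feller theorem applies to the $\varphi(X_i)$. The bound on $\E\|\nu_n(G)\|^2$ controls the error of the approximation uniformly in $n$.
\end{proof}

\begin{corollary}\label{cor:oracle}
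Let $\delta_n\to0$, and let $X$ have the density $f_\theta$ with $\max_j\theta_j\le2$. Then $\widehat\theta_n$ differs by $o_\PP(n^{-1/2})$ from the maximum likelihood estimator computed from $X_1,\ldots,X_n$. If $d=2$ and $\eta_\theta$ is given by (\ref{eq:etaEL}), then
\begin{equation*}
T_n(Y_1,\ldots,Y_n)-T_n^{\rm EL}(X_1,\ldots,X_n)\cp0.
\end{equation*}
Both statements hold uniformly in the $V_i$, and they also hold under contiguous laws of $(X_1,\ldots,X_n)$.
\end{corollary}
\begin{proof}
Here $\M_\theta$ consists of the constants. So $\widetilde\ell_\theta=\ell_\theta$, and $\widetilde I(\theta)$ is the Fisher information. The first expansion in (\ref{eq:expansion}) is then that of the maximum likelihood estimator. Furthermore
\begin{equation*}
\widetilde\eta_\theta=\eta_\theta-\E_\theta\eta_\theta-\E_\theta[\eta_\theta\ell_\theta^\top]\,\widetilde I(\theta)^{-1}\ell_\theta,\qquad -\E_\theta[\eta_\theta\ell_\theta^\top]=\E_\theta\,\partial_\theta\eta_\theta-\partial_\theta\,\E_\theta\eta_\theta.
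\end{equation*}
In view of (\ref{eq:EL}), this is the function called $h_{\alpha,\beta}$ in Theorem 2.1 of \cite{EL}. The proof of that theorem shows that $T_n^{\rm EL}=\|n^{-1/2}\sum_ih_{\alpha,\beta}(X_i,\cdot)\|_\HH^2+o_\PP(1)$. Uniformity follows because the array $(V_i)$ was arbitrary, and contiguity preserves convergence in probability.
\end{proof}

The law of $\|Z\|_\HH^2$ depends on $\theta_0$. For a test at level $\gamma\in(0,1)$ we use a parametric bootstrap, in which the variation of the supports need not be imitated:
\begin{enumerate}
\item[(1)] Compute $\widehat\theta_n$ and $T_n$ from the data.
\item[(2)] Draw $B$ independent samples of size $n$ from $f_{\widehat\theta_n}$, and evaluate (\ref{eq:stat}) on each of them with the same $\delta_n$.
\item[(3)] Reject $H_0$ if $T_n$ exceeds the empirical $(1-\gamma)$-quantile $c_{n,B}^*$ of the $B$ values of the statistic.
\end{enumerate}
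We assume that $\widetilde\eta_\theta\ne0$ for every $\theta$. This is true in both examples above, since their coordinates have jumps, whereas the elements of $\T_\theta$ are continuous in the interior of $\Delta$.

\begin{corollary}\label{cor:boot}
If $\delta_n\to0$ and $n,B\to\infty$, then $\PP(T_n>c_{n,B}^*)\to\gamma$ under $H_0$. The convergence is uniform in $V_1,\ldots,V_n\in\V_{\delta_n}$ and for $\theta$ in compact subsets of $\Theta$.
\end{corollary}
\begin{proof}
We argue as in \cite{Henze,EL}. It suffices to consider a triangular array with $\theta_n\to\theta_0$. Since $Z\neq0$, the variable $\|Z\|_\HH^2$ is a non-trivial weighted sum of independent $\chi_1^2$ variables. Its distribution function is therefore continuous and strictly increasing on $[0,\infty)$. Every subsequence has a further subsequence along which $\widehat\theta_n\to\theta_0$ almost surely. Theorem \ref{thm:main} with $V_i=\Id$ then shows that the conditional distribution function of a bootstrap statistic converges to that of $\|Z\|_\HH^2$, uniformly and in probability. Since $B\to\infty$, so does the empirical distribution function of the $B$ values. Hence $c_{n,B}^*$ tends in probability to the $(1-\gamma)$-quantile of $\|Z\|_\HH^2$, and the claim follows from $T_n\cd\|Z\|_\HH^2$.
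\end{proof}

\section{Consistency against alternatives}\label{sec:cons}
The identities (\ref{eq:exact}) also hold for mixtures of the densities $f_{\theta+m}$, $m\in\Lambda(\theta)$. To guarantee consistency we add two crude checks, which are asymptotically inactive under $H_0$. Put
\begin{equation*}
D_n^2=\int_{|t|\le1}\Big|\frac1n\sum_{i=1}^ne^{\ii t^\top Y_i}-\E_{\bar\theta_n}e^{\ii t^\top X}\Big|^2\dd t,\qquad D_n'=\min\Big(\bar\sigma^2,\ \frac1n\sum_{i=1}^n\prod_{j=1}^dY_{ij}\Big),
\end{equation*}
with $D_n=\infty$ unless $\bar\theta_n\in\Theta$. The final test rejects $H_0$ if
\begin{equation}\label{eq:test}
T_n>c_{n,B}^*\quad\mbox{or}\quad D_n>\varepsilon_n^{1/2}\quad\mbox{or}\quad D_n'<\varepsilon_n^{1/2}.
\end{equation}
By a \emph{direction} at a density $f$ we mean a bounded function $h$ with $\int hf\dd x=0$. Under the corresponding local alternative, the $X_i$ have the density $f(1+h/\sqrt n)$.

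\begin{theorem}\label{thm:cons}
Let $\delta_n\to0$, let $n,B\to\infty$, and let the $V_i\in\V_{\delta_n}$ be arbitrary.
\begin{enumerate}
\item[(a)] The test (\ref{eq:test}) has asymptotic level $\gamma$ in the uniform sense of Corollary \ref{cor:boot}. Its power tends to one under every fixed law on $\Delta$ that is not a Dirichlet law.
\item[(b)] Under the local alternative in a direction $h$ at $f_{\theta_0}$, we have $Z_n\cd Z+\E_{\theta_0}[\eta_{\theta_0}(X)(h-\Pi_{\theta_0}h)(X)]$, and the last two events in (\ref{eq:test}) have probability tending to zero.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Under the triangular array of Section \ref{sec:null}, we have $D_n=O_\PP(\varepsilon_n)$, and $D_n'$ has a positive limit. So the level is not affected. Now let the law of $X$ be an alternative. If its first coordinate is constant, or if the product of its coordinates vanishes almost surely, then $D_n'\le C\delta_n<\varepsilon_n^{1/2}$ for large $n$. In all other cases $\bar\theta_n$ converges in probability to some $\theta^*\in\Theta$. Then $D_n$ tends to the $L^2$-distance on the unit ball between the characteristic functions of $X$ and of $f_{\theta^*}$. These are distinct analytic functions, so the distance is positive.

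(b) The alternatives are contiguous to $f_{\theta_0}$, with log-likelihood ratio $n^{-1/2}\sum_ih(X_i)-\E_{\theta_0}h^2/2+o_\PP(1)$. The claim follows from (\ref{eq:expansion}) and Le Cam's third lemma.
\end{proof}

\section{Optimality and the role of the beta law}\label{sec:opt}
By Theorem \ref{thm:cons}(b), our procedure ignores the component in $\M_\theta$ of a local alternative. We now show that this component can be produced by the supports. To this end we choose the $V_i$ at random. This device is familiar from lower bounds by moment matching, see \cite{WBCL,JMS}.

For $\varphi\in C^\infty(\R^d)$ and an integrable function $f$ on $\Delta$, put $[\varphi,f](V)=\int\varphi(Vx)f(x)\dd x$ for $V\in\V$. Let $\mathcal{E}$ be a linear differential operator on $\V$ with smooth coefficients and $\mathcal{E}1=0$. We say that $\mathcal{E}$ \emph{generates} the function $u$ at the density $f$ if
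\begin{equation*}
\mathcal{E}[\varphi,f]=[\varphi,uf]\qquad\mbox{for all }\varphi\in C^\infty(\R^d).
\end{equation*}
The choice $\varphi=1$ shows that in this case $\int uf\dd x=0$.

\begin{lemma}\label{lem:mimic}
Let $(\mathcal{E}_n)$ be a bounded sequence in a finite-dimensional space of such operators of order at most $r$, and let $\sqrt n\,\delta_n^{\,r}\to\infty$. Suppose that $\mathcal{E}_n$ generates $u_n$ at the density $f_n$, and that $\sup_n\int|u_n|^{2+c}f_n\dd x<\infty$ for some $c>0$. Let $q_n$ be the density proportional to $f_n(1+u_n/\sqrt n)_+$. Then for large $n$ there are probability measures $\mu_n,\mu_n'$ on $\V_{\delta_n}$ with the following property: the laws of $n$ independent copies of $VX$ under $(V,X)\sim\mu_n\otimes q_n$ and under $(V,X)\sim\mu_n'\otimes f_n$ have total variation distance $o(1)$. The measure $\mu_n$ depends only on $n$, $\delta_n$ and $r$.
\end{lemma}
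\begin{proof}
Fix a smooth probability density with compact support in the interior of $\V_1$, and let $\rho_n$ be its image under $V\mapsto\Id+\delta_n(V-\Id)$. Let $\upsilon_n$ be the uniform density on $\V_{\delta_n}$. The formal adjoint of $\mathcal{E}_n$ satisfies $|\mathcal{E}_n^*\rho_n|\le C\delta_n^{-r}\upsilon_n$ and $\int\mathcal{E}_n^*\rho_n=0$. With $\pi_n=(\sqrt n\,\delta_n^{\,r})^{-1/2}\to0$, put
\begin{equation*}
\mu_n=(1-\pi_n)\rho_n+\pi_n\upsilon_n,\qquad \mu_n'=\mu_n+(1-\pi_n)\,n^{-1/2}\mathcal{E}_n^*\rho_n.
\end{equation*}
The last term is bounded in modulus by $C\pi_n^2\upsilon_n$, so $\mu_n'$ is a probability density for large $n$.

Write $\mu\circ f$ for the image of $\mu\otimes f$ under $(V,x)\mapsto Vx$. Integration by parts on $\V$ gives
\begin{equation}\label{eq:mix}
\mu_n'\circ f_n=(1-\pi_n)\,\rho_n\circ\big(f_n(1+u_n/\sqrt n)\big)+\pi_n\,\upsilon_n\circ f_n.
\end{equation}
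The function $f_n(1+u_n/\sqrt n)$ has integral one. Its negative part has mass at most
\begin{equation*}
n^{-1/2}\int|u_n|\mathbf{1}\{|u_n|>\sqrt n\}f_n\dd x=o(1/n).
\end{equation*}
Replacing this function by $q_n$ in (\ref{eq:mix}) therefore changes the measure by $o(1/n)$ in total variation. Next, since $|\sqrt{(1+t)_+}-1|\le|t|$, the squared Hellinger distance between $f_n$ and $q_n$ is $O(1/n)$. This squared distance is jointly convex and does not increase under mappings. So replacing $f_n$ by $q_n$ in the last term of (\ref{eq:mix}) costs $O(\pi_n/n)=o(1/n)$ in squared Hellinger distance. The result of the two replacements is $\mu_n\circ q_n$, and each of them changes the $n$-fold product by $o(1)$ in total variation.
\end{proof}

We shall use a standard fact, see Lemma 3.10.11 of \cite{VW}. Say that densities $q_n$ have the \emph{score} $u$ at $f$ if $\sqrt n(\sqrt{q_n}-\sqrt f)\to u\sqrt f/2$ in $\LL$. Then the log-likelihood ratio of $q_n^{\otimes n}$ to $f^{\otimes n}$ equals $n^{-1/2}\sum_iu(X_i)-\|u\|^2_{L^2(f)}/2+o_\PP(1)$ under $f$. Let $\Phi$ be the standard normal distribution function and $z_\gamma=\Phi^{-1}(1-\gamma)$. By the Neyman--Pearson lemma, tests of asymptotic level at most $\gamma$ under $q_n$ have asymptotic power at most
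\begin{equation}\label{eq:NP}
1-\Phi\big(z_\gamma-\|h-u\|_{L^2(f)}\big)
\end{equation}
against the local alternative in a direction $h$.

Put $r(\theta)=\max\{|m|_1/2:m\in\Lambda(\theta)\}$. For the beta distribution, $r(\theta)=\lceil\max(\alpha,\beta)/2\rceil-1$. Below, suprema and infima over $V$ refer to all choices of $V_1,\ldots,V_n\in\V_{\delta_n}$.

\begin{theorem}\label{thm:opt}
Let $\theta_0\in\Theta$, $\delta_n\to0$ and $\sqrt n\,\delta_n^{\,r(\theta_0)}\to\infty$.
\begin{enumerate}
\item[(a)] Let $\chi_n(Y_1,\ldots,Y_n)$ be tests with $\limsup_n\sup_V\E_{\theta_0+v/\sqrt n}\,\chi_n\le\gamma$ for every $v\in\R^d$. Under the local alternative in a direction $h$ at $f_{\theta_0}$,
\begin{equation*}
\limsup_{n\to\infty}\,\inf_V\E\chi_n\le1-\Phi(z_\gamma-\sigma),\qquad \sigma=\|h-\Pi_{\theta_0}h\|_{L^2(f_{\theta_0})}.
\end{equation*}
If $\sigma>0$, the bound is attained by the test $\mathbf{1}\{Z_n>\sigma z_\gamma\}$ with $\HH=\R$ and $\eta_\theta=h$.
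\item[(b)] Let $\check\theta_n(Y_1,\ldots,Y_n)$ be estimators such that, under $\theta_n=\theta_0+v/\sqrt n$, the sequence $\sqrt n(\check\theta_n-\theta_n)$ has the same limit law for every $v\in\R^d$ and every choice of the $V_i$. Then this law is the convolution of $\mathrm{N}(0,\widetilde I(\theta_0)^{-1})$ with a probability measure. In this sense $\widehat\theta_n$ is efficient.
\end{enumerate}
\end{theorem}
\begin{proof}
For $j\ne k$ let $\partial_{jk}$ be the first order operator that moves the vertex $Ve_k$ towards $Ve_j$, that is,
\begin{equation*}
\partial_{jk}G(V)=\frac{\mathrm{d}}{\mathrm{d}t}\,G\big(V+t(Ve_j-Ve_k)e_k^\top\big)\Big|_{t=0}.
\end{equation*}
Then $\partial_{jk}[\varphi,f_\theta](V)=\int x_kf_\theta\,(\partial_j-\partial_k)(\varphi\circ V)\dd x$. Suppose that $\theta_j>1$. The function $x_kf_\theta$ then vanishes on the facets $x_j=0$ and $x_k=0$, and the direction $e_j-e_k$ is parallel to all other facets. So we can integrate by parts without boundary terms. Since $(\partial_k-\partial_j)(x_kf_\theta)=\theta_k(f_\theta-f_{\theta+e_k-e_j})$, we obtain
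\begin{equation*}
[\varphi,f_{\theta+e_k-e_j}]=(1-\theta_k^{-1}\partial_{jk})[\varphi,f_\theta].
\end{equation*}
Let $m\in\Lambda(\theta_0)$, and let $\theta$ be near $\theta_0$. We can pass from $\theta$ to $\theta+m$ in $|m|_1/2$ such steps, changing each coordinate monotonically. A coordinate that is about to be lowered is then at least $\theta_j+m_j+1>1$. Hence $f_{\theta+m}/f_\theta-1$ is generated at $f_\theta$ by an operator of order at most $r(\theta_0)$. This operator is a polynomial in the $\partial_{jk}$ whose coefficients are continuous in $\theta$.

Every centred element of $\T_{\theta_0}$ has the form $v^\top\ell_{\theta_0}+u$ with $u=\sum_{m\in\Lambda(\theta_0)}c_m(f_{\theta_0+m}/f_{\theta_0}-1)$. Apply Lemma \ref{lem:mimic} with $r=r(\theta_0)$ and
\begin{equation*}
\theta_n=\theta_0+v/\sqrt n,\qquad f_n=f_{\theta_n},\qquad u_n=\sum_mc_m(f_{\theta_n+m}/f_{\theta_n}-1).
\end{equation*}
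Its moment condition holds for large $n$, because the inequalities defining $\Lambda(\theta_0)$ are strict. The densities $q_n$ have the score $v^\top\ell_{\theta_0}+u$ at $f_{\theta_0}$. Indeed, the $f_n$ have the score $v^\top\ell_{\theta_0}$, and the normalising constant of $q_n$ is $1+o(1/n)$. Further, $\sqrt n\,(\sqrt{(1+u_n/\sqrt n)_+}-1)\sqrt{f_n}$ tends pointwise to $u\sqrt{f_{\theta_0}}/2$, and it is dominated by the sequence $|u_n|\sqrt{f_n}$, which converges in $\LL$.

(a) Choose $v$ and $u$ with $v^\top\ell_{\theta_0}+u=\Pi_{\theta_0}h$. The level condition also holds if the $V_i$ are drawn independently from $\mu_n'$. By the lemma, $\chi_n$ has asymptotic level at most $\gamma$ under $(\mu_n\otimes q_n)^{\otimes n}$. With $V_i$ drawn from $\mu_n$, we may regard $\chi_n$ as a randomised test based on $X_1,\ldots,X_n$. So (\ref{eq:NP}) bounds its power averaged over the $V_i$, and hence the infimum. Attainment follows from Theorems \ref{thm:main} and \ref{thm:cons}(b): the limit law of $Z_n$ is $\mathrm{N}(0,\sigma^2)$ under $\theta_0+v/\sqrt n$, and $\mathrm{N}(\sigma^2,\sigma^2)$ under the alternative.

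(b) Convergence for every choice of the $V_i$ implies uniform convergence. So the limit law is the same if the $V_i$ are drawn from $\mu_n'$, and by the lemma it is also the limit law under $(\mu_n\otimes q_n)^{\otimes n}$. As $\mu_n$ does not depend on $(v,u)$, these product measures form a locally asymptotically normal family, indexed by the centred elements of $\T_{\theta_0}$. In this family $\check\theta_n$ is a regular estimator of $\theta_0+v/\sqrt n$. Since $v=\E_{\theta_0}[\widetilde I(\theta_0)^{-1}\widetilde\ell_{\theta_0}\,(v^\top\ell_{\theta_0}+u)]$, the canonical gradient is $\widetilde I(\theta_0)^{-1}\widetilde\ell_{\theta_0}$. By the convolution theorem (Theorem 3.11.2 of \cite{VW}), the limit law of a regular estimator has as a factor the centred normal law with the covariance matrix of the canonical gradient. This matrix is $\widetilde I(\theta_0)^{-1}$.
\end{proof}

With known supports, the power envelope is given by the same formula with $\M_{\theta_0}$ replaced by the constants. Under the assumptions of Theorem \ref{thm:opt}, the two envelopes therefore agree in all directions if and only if no coordinate of $\theta_0$ exceeds $2$.

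One might suspect that this absence of a loss is due only to the sharp edges of the density. The next theorem shows that it is not. Let $d=2$, and consider the simple hypothesis that $X$ has a given density $f$. We call a direction $h$ at $f$ \emph{lost} if, for every $\gamma\in(0,1)$, all tests with $\limsup_n\sup_V\E_f\chi_n\le\gamma$ satisfy $\limsup_n\inf_V\E\chi_n\le\gamma$ under the local alternative in the direction $h$.

\begin{theorem}\label{thm:tilt}
Let $\delta_n\to0$, and let $f=wf_\theta$ be a density on $[0,1]$, where $\theta=(\alpha,\beta)^\top$ and $w\in C^\infty[0,1]$ is strictly positive.
\begin{enumerate}
\item[(a)] If $w$ is constant and $\alpha,\beta\le2$, no non-zero direction is lost.
\item[(b)] If $w$ is not constant and $n^{1/4}\delta_n\to\infty$, some non-zero direction is lost.
\item[(c)] If $w(x)$ is proportional to $e^{cx}$ with $c\ne0$, and $n^\kappa\delta_n\to\infty$ for every $\kappa>0$, then every direction is lost.
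\end{enumerate}
\end{theorem}
\begin{proof}
(a) Take $\HH=\R$ and $\eta_\theta=h$. By (\ref{eq:expansion}), the statistic $Z_n+\E_\theta[h\ell_\theta^\top]\sqrt n(\widehat\theta_n-\theta)$ equals $n^{-1/2}\sum_ih(X_i)+o_\PP(1)$, uniformly in the end points. It yields a test with asymptotic power greater than $\gamma$.

(b) Consider the Jacobi operator $\mathcal{J}\psi=x(1-x)\psi''+(\alpha(1-x)-\beta x)\psi'$. Differentiating the characterisation (\ref{eq:EL}) shows that $\mathcal{J}\psi=(x(1-x)f_\theta\psi')'/f_\theta$. So $\mathcal{J}$ is symmetric on $C^\infty[0,1]$ with respect to $f_\theta$. Applying $\mathcal{J}$ to $\varphi(a+(b-a)x)$ in the variable $x$ has the same effect as applying the Euler--Poisson--Darboux operator
\begin{equation*}
\mathcal{E}=(b-a)^2\partial_a\partial_b+\alpha(b-a)\partial_a-\beta(b-a)\partial_b
\end{equation*}
in the end points. Therefore $\mathcal{E}^k[\varphi,wf_\theta]=[\varphi,(\mathcal{J}^kw)f_\theta]$ for $k\ge1$. In other words, the operator $\mathcal{E}^k$ of order $2k$ generates the bounded function $h_k=\mathcal{J}^kw/w$ at $f$.

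Let $u$ be a linear combination of $h_1,\ldots,h_k$, and let $\sqrt n\,\delta_n^{2k}\to\infty$. Apply Lemma \ref{lem:mimic} with $f_n=f$ and $u_n=u$. As in the proof of Theorem \ref{thm:opt}(a), the worst-case power in any direction $h$ is asymptotically at most (\ref{eq:NP}). For $k=1$ and $h=u=h_1$, this shows that $h_1$ is lost. Finally $h_1\ne0$, because $\E_\theta[w\mathcal{J}w]=-\E_\theta[X(1-X)w'(X)^2]<0$.

(c) Now $k$ is arbitrary. So it suffices to show that the $h_k$ span a dense subspace of the centred functions in $L^2(f)$. Let $P_0,P_1,\ldots$ be the orthonormal polynomials of $f_\theta$. They satisfy $\mathcal{J}P_l=-\tau_l^2P_l$, where $\tau_l=\sqrt{l(l+s-1)}\le l+s$ is strictly increasing in $l$. By Rodrigues' formula and integration by parts, $w_l=\E_\theta[wP_l]$ is a non-zero multiple of
\begin{equation*}
c^l\int_0^1e^{cx}x^{\alpha+l-1}(1-x)^{\beta+l-1}\dd x.
\end{equation*}
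Hence $w_l\neq0$. Subtracting from $w$ its Taylor polynomial of degree $l-1$ gives $|w_l|\le C|c|^l/l!$.

Let $\psi\in L^2(f)$ be orthogonal to all $h_k$, and put $\psi_l=\E_\theta[\psi P_l]$. Then $\sum_{l\ge1}\psi_lw_l\tau_l^{2k}=0$ for all $k\ge1$. Consequently the entire function $t\mapsto\sum_{l\ge1}\psi_lw_l\tau_l^2\cos(\tau_lt)$ has a vanishing Taylor series at zero, and so it vanishes identically. The frequencies $\tau_l$ are distinct, so $\psi_lw_l=0$ for all $l\ge1$. Thus $\psi$ is constant.
\end{proof}

The proof explains the part played by (\ref{eq:EL}). The mixed derivative in $\mathcal{E}$ describes the effect of a correlation between the errors in the two end points. For the beta density, (\ref{eq:EL}) says that this effect is the same as that of a shift of the end points. For non-constant $w$ it creates a new square integrable direction, and the higher mixed moments can create further ones.

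\section{An example with unknown boundary functions}\label{sec:reg}
Suppose that we observe i.i.d. pairs $(U_i,Y_i)$ with
\begin{equation*}
Y_i=a(U_i)+\big(b(U_i)-a(U_i)\big)X_i,\qquad i=1,\ldots,n.
\end{equation*}
The covariate $U_i$ is independent of $X_i$ and has a density on $[0,1]^p$ that is bounded away from zero. The functions $a<b$ are unknown. We assume that
\begin{equation*}
|a(u)-a(u')|+|b(u)-b(u')|\le C\varpi(|u-u'|_\infty),
\end{equation*}
where $C$ is unknown and $\varpi$ is a known increasing function with $\varpi(0+)=0$. The single choice $\varpi(t)=1/\log(e/t)$ covers all H\"older exponents. Constant functions give the four parameter beta family.

Partition $[0,1]^p$ into cubes of side $1/l_n$, where $l_n=\lfloor n^{1/(4p)}\rfloor$. On each cube let $\widehat a$ and $\widehat b$ be the smallest and the largest response among those of the first $\lfloor\sqrt n\rfloor$ observations whose covariates fall into it. We apply the test (\ref{eq:test}), with $\eta_\theta$ from (\ref{eq:etaEL}) and $\delta_n=\varpi(1/l_n)^{1/2}+1/\log n$, to the residuals
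\begin{equation*}
\frac{Y_i-\widehat a(U_i)}{\widehat b(U_i)-\widehat a(U_i)},\qquad i=\lfloor\sqrt n\rfloor+1,\ldots,n.
\end{equation*}

\begin{corollary}
Under these assumptions, let $X\sim\mathcal{B}(\alpha,\beta)$ with arbitrary $\alpha,\beta>0$. Then the rejection probability tends to $\gamma$ as $n,B\to\infty$. If $\alpha,\beta\le2$, the statistic computed from the residuals differs by $o_\PP(1)$ from $T_n^{\rm EL}(X_1,\ldots,X_n)$.
\end{corollary}
\begin{proof}
Put $t=(\log n)^{-2}$. Each cube has probability at least $cn^{-1/4}$. Consider the event that every cube contains a pilot observation with $X_i\le t$ and one with $X_i\ge1-t$. Its complement has probability at most $2n^{1/4}\exp(-c'n^{1/4}t^{\max(\alpha,\beta)})$, which tends to zero. On the event, $\widehat a-a$ and $\widehat b-b$ are uniformly of order $\varpi(1/l_n)+t=o(\delta_n)$. Also $\inf(b-a)>0$. So for large $n$, conditionally on the pilot sample and on all covariates, the residuals follow (\ref{eq:model}). Theorem \ref{thm:cons}(a) and Corollary \ref{cor:oracle} hold uniformly in the end points, and hence they apply conditionally. Restoring the $o(n)$ omitted terms in (\ref{eq:expansion}) changes the normalised sums by $o_\PP(1)$.
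\end{proof}

For beta errors and $L^2$-type statistics, the conditions $\kappa>1$ and $1/\kappa<\alpha<2-1/\kappa$ of \cite{DNS} are thus replaced by an arbitrary known modulus of continuity and by the full range $0<\alpha,\beta\le2$. Moreover, both boundaries are unknown, and the dimension $p$ is arbitrary. The results of \cite{DNS}, in turn, concern general error laws and the supremum norm, which are not covered here.

\section{Comments and Outlook}\label{sec:out}
We have seen that a test of fit to the beta distribution needs neither a linear expansion nor a polynomial rate for estimators of the end points. Any known error bound that tends to zero suffices. If the bound decays slowly, the price is exactly the finite-dimensional space $\M_\theta$, which is trivial for $\alpha,\beta\le2$.

The identities (\ref{eq:exact}) hold for every sample size, but our statements on level and power are of first order, and we have not carried out simulations. The space $\GG_\delta$ and the sequence $\lambda_n$ were chosen to keep the proofs short. We expect slow convergence in Step 1 of the proof of Theorem \ref{thm:main} when a shape parameter is close to an even integer. Rates for this step would guide a practical implementation.

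Several questions remain open. Theorem \ref{thm:opt} does not give the power envelope if $\delta_n$ is so small that $\sqrt n\,\delta_n^{\,r(\theta)}$ stays bounded, and there orthogonality of finite order may recover some directions. At the other extreme, Theorem \ref{thm:rootn} gives the rate $\sqrt n$ for small fixed $\delta$, but we know neither the efficiency bound in that case nor the largest admissible $\delta$. Finally, it would be interesting to describe all laws on a simplex, including those with singularities in the interior, for which only finitely many directions are lost however slowly $\delta_n$ tends to zero.

\end{document}
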